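# The exact power envelope for general linear hypotheses under a high-dimensional regression model with non-Gaussian latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the regularized tests of Li, Aue, Paul and Peng can be improved when the latent factors behind a spiked noise covariance are not Gaussian. We assume proportional dimensions, Gaussian idiosyncratic noise, i.i.d. factor vectors of fixed dimension with four moments, and a design with vanishing leverages whose reduced model has an intercept. For all but countably many aspect ratios, we find the limiting maximin power over all tests at bounded noncentrality. It is governed by an explicit Fisher information matrix, which is attained by a computationally expensive statistic that does not use the factor law. When all spikes lie above the phase transition, the regularized tests retain the full information only for Gaussian factors, and we give a sharp bound on their loss. We also construct a factor with the first five Gaussian moments and a spike below the transition. For this factor, bounded noncentrality is detectable, whereas every test based on the hypothesis contrasts and the residual covariance matrix needs noncentrality of order $\sqrt p$ in dimension $p$.

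Keywords: Adaptive tests, Factor models, Local asymptotic normality, Maximin power, Low-rank matrix estimation.

## 1 Introduction

When an observed predictor acts on a high-dimensional response along the same directions as some latent factors, its effect must be separated from their fluctuations. Li et al. (2024) do this by weighting the projections of the data onto the leading sample eigenvectors. They select the weights that are minimax within this family and leave optimality among all tests aside. They also argue that their conclusions should extend to non-Gaussian data, in particular when four moments match the Gaussian ones. We ask how much power is available outside their family when the factors are not Gaussian.

The $p$-dimensional responses satisfy
$$y_i=Bx_i+\sigma(Hf_i+e_i),\qquad i=1,\dots,N. \tag{1.1}$$
Let $Y,X,F,E$ have columns $y_i,x_i,f_i,e_i$. The model has the following structure.

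(a) $X$ is a known $m\times N$ matrix of rank $m$. The $p\times m$ matrix $B$ and the $p\times K$ matrix $H$ are unknown, and $H^TH=I_K$.

(b) The $f_i$ are i.i.d. with law $P$, mean zero and covariance $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_K)$, where $\theta_1>\dots>\theta_K>0$. Moreover, $\mathbb E|f_i|^4\le\kappa<\infty$.

(c) The $e_i$ are i.i.d. $\mathcal N(0,I_p)$ and independent of $F$.

For a given $m\times q$ matrix $C$ of rank $q$, the problem is to test
$$H_0:BC=0\quad\text{against}\quad H_a:BC\ne0. \tag{1.2}$$
The quantities $m,q,K,P,\sigma$ do not depend on $N$. Gaussian $P$ gives the model of Li et al. (2024), with spikes $\ell_j=\sigma^2(1+\theta_j)$. Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

Earlier tests for (1.2) mostly rely on first and second sample moments. Bai and Saranadasa (1996) used the Euclidean norm of the mean contrast. Aoshima and Yata (2018) and Wang and Xu (2018) projected out the estimated factor space, while Li et al. (2020) and Robinson and Latimer (2025) optimized over spectral shrinkage rules. Asendorf and Nadakuditi (2013) weighted sample eigenvectors in a related detection problem. The preprint arXiv:2612.45183 gives maximin results for two-sample projection tests with an unknown spiked subspace.

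Two other lines of work show that the shape of a distribution can be useful. In fixed dimension, adaptive procedures attain the Fisher information of an unknown error law (Bickel, 1982). In proportional dimensions, the Bayes risk for estimating $HF$ depends on $P$ through a variational formula (Lesieur et al., 2017; Miolane, 2017; Reeves, 2020), and Zhong et al. (2022) exploit an estimated factor law. The first theory does not cover loadings that cannot be estimated consistently. The second describes log-likelihoods up to $o(N)$, whereas local power requires log-likelihood ratios up to $o_P(1)$. We are not aware of an earlier power envelope for (1.2) with non-Gaussian factors in this regime.

Section 2 constructs an adaptive score statistic. In Section 3 we derive the envelope under conditions **A1**–**A3** and show that the statistic attains it. We also give $\sqrt p$ lower bounds for spikes below the phase transition. Section 4 quantifies the loss of the regularized tests, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

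## 2 Testing general linear hypothesis

Put $Q=X^T(XX^T)^{-1}C[C^T(XX^T)^{-1}C]^{-1/2}$. Choose $W$ so that the columns of $[Q,W]$ form an orthonormal basis of the row space of $X$. Then
$$BX=\sigma\mu Q^T+(BXW)W^T,\qquad \mu=\sigma^{-1}BXQ .$$
The null hypothesis is $\mu=0$, the noncentrality is $|\mu|^2$, and $BXW$ is a nuisance parameter. Let
$$\mathbf S=\frac{1}{N-m}Y(I-QQ^T-WW^T)Y^T,$$
and let $\hat H$ contain the $K$ leading eigenvectors of $\mathbf S$.

### 2.1 Regularized tests

The tests of Li et al. (2024) are functions of
$$Q^TY^T\{\lambda_0I+\hat H\,\mathrm{diag}(\lambda_1,\dots,\lambda_K)\hat H^T\}YQ,$$
with weights and critical values computed from $\mathbf S$. They all belong to the class $\mathcal C_1$ of possibly randomized tests based on $(\mathbf S,\hat H^TYQ,Q^TY^TYQ)$. The larger class $\mathcal C_2$ consists of all tests based on $(\mathbf S,YQ)$. It also contains the Gaussian likelihood ratio tests and the spectral shrinkage tests.

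Following Li et al. (2024), we bound the fraction of the signal outside the factor space by $\varrho\in[0,1)$:
$$\mathfrak A_N(r,\varrho)=\{(H,B):\ |\mu|^2=r,\ \ |(I-HH^T)\mu|^2\le\varrho r\}.$$
Their local alternatives have $r\asymp\sqrt N$. When all spikes are above the phase transition, projection onto $\hat H$ already has nontrivial power at fixed $r$, so we compare tests at that scale.

### 2.2 Adaptive score tests

For a law $\nu$ on $\mathbb R^p$, take independent $x\sim\nu$ and $e\sim\mathcal N(0,I_p)$, and define
$$b_\nu(y)=\mathbb E[x\mid x+e=y],\qquad \Omega_\nu=\mathbb E[b_\nu(x+e)b_\nu(x+e)^T].$$
Let $\mathcal V$ be the set of laws supported on some $K$-dimensional subspace and satisfying $\int|x|^4d\nu\le\kappa$. Let $\mathcal P_N$ be the finite set of laws on $\{x\in(\log N)^{-1}\mathbb Z^K:|x|\le\log N\}$ whose masses are multiples of $1/N$. Let $g:[0,\infty)\to[0,1)$ be the inverse of $s\mapsto s^2/(1-s)$, applied to matrices spectrally.

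**Algorithm 1 (Adaptive scores)**

**Step 1.** Set $\hat\sigma^2=\mathrm{tr}(\mathbf S)/p$. Draw independently a Haar orthogonal matrix $O$ and a standard Gaussian matrix $G$, and form
$$\tilde Y=O\{Y(I-WW^T)+\hat\sigma GW^T\}.$$

**Step 2.** Consider (1.1) with $B=0$ and independent priors: $H$ is Haar, $P$ is uniform on $\mathcal P_N$, and $\sigma$ is uniform on $\{j/N:1\le j\le N^2\}$. For each $i$, put the columns of $\tilde Y$ other than $\tilde y_i$ in an independent random order. Compute the predictive law of a new column given the first $n$ of them. Let $\hat{\mathsf p}^{(i)}$ be the average of these laws over
$$J=\{n:N-N/\log N\le n\le N-1\}.$$

**Step 3.** Let $\hat\sigma_i^2$ be the mean square of the entries outside column $i$. Choose $\hat\nu_i\in\mathcal V$ to minimize, within $1/N$, the total variation distance between $\hat{\mathsf p}^{(i)}$ and the law of $\hat\sigma_i(x+e)$. Put
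$$\hat s_i=\{g(N\Omega_{\hat\nu_i}/p)\}^{1/2}\{\tilde y_i/\hat\sigma_i-b_{\hat\nu_i}(\tilde y_i/\hat\sigma_i)\}.$$

**Step 4.** Let $\hat V$ contain the $K$ leading left singular vectors of $\hat S=[\hat s_1,\dots,\hat s_N]$. Return
$$\hat\Delta=\hat V^T\hat SQ,\qquad \hat{\mathcal I}=N^{-1}\hat V^T\hat S\hat S^T\hat V.$$

The algorithm uses $K$ and $\kappa$, but not $P$, $\Theta$ or $\sigma$.

## 3 Asymptotic analysis

For a $K\times K$ matrix $M\succeq0$, let $z=M^{1/2}f+Z$, where $f\sim P$ and $Z\sim\mathcal N(0,I_K)$ are independent. Define
$$\psi(M)=\mathrm{KL}(z\,\|\,Z),\qquad \mathcal E(M)=\mathbb E\,\mathrm{Cov}(f\mid z),\qquad \mathcal I(M)=M-M\mathcal E(M)M,$$
where KL is the Kullback–Leibler divergence between the laws. Thus $\mathcal I(M)$ is the Fisher information for $a$ in $M^{1/2}(f+a)+Z$. For $0\preceq M\prec I$, put
$$c(M)=-\tfrac12\{\mathrm{tr}M+\log\det(I-M)\}.$$
In addition to (a)–(c), which hold throughout, we use the following conditions.

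**A1** Asymptotic regime: $p/N\to\gamma\in(0,\infty)$.

**A2** Design: the vector $\mathbf 1$ lies in the column space of $W$, and the largest diagonal entry of $QQ^T+WW^T$ tends to zero.

**A3** Regular aspect ratio: $\Psi=\psi-\gamma c$ has a unique maximizer $M_*$.

Condition **A2** covers two-sample tests and one-way MANOVA with growing groups. We call $\mathcal I_*=\mathcal I(M_*)$ the *efficient information*.

**Proposition 3.1.** *For each $P$, **A3** holds for all but countably many $\gamma$. Every maximizer $M$ of $\Psi$ satisfies*
$$\Theta-\mathcal E(M)=\gamma M(I-M)^{-1}. \tag{3.1}$$

### 3.1 Power under local alternatives

Let $\mathcal G(\mathcal I)$ be the experiment with parameter $a\in\mathbb R^{K\times q}$ and observation $\Delta=\mathcal Ia+\mathcal I^{1/2}Z_0$, where $Z_0$ is a standard Gaussian $K\times q$ matrix. For a test $\varphi_N$, let $\beta_N(a)$ be its rejection probability at $\mu=Ha$ and $BXW=0$, averaged over Haar $H$. For rotation-invariant tests the averaging has no effect.

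**Theorem 3.1 (Bound over all tests).** *Suppose that **A1**–**A3** hold. Let $\varphi_N$ be arbitrary tests, which may depend on $P$ and $\sigma$. Every subsequence of $\beta_N$ has a further subsequence converging pointwise to the power function of a test in $\mathcal G(\mathcal I_*)$.*

**Theorem 3.2 (Adaptive attainment).** *Suppose that **A1**–**A3** hold. Take any parameter sequence with $|\mu|$ bounded and $H^T\mu\to a$. On an enlarged probability space there are orthogonal $K\times K$ matrices $O_N$ such that*
$$O_N\hat\Delta\Longrightarrow\mathcal I_*a+\mathcal I_*^{1/2}Z_0,\qquad O_N\hat{\mathcal I}O_N^T\xrightarrow{P}\mathcal I_* .$$
*In particular, if $\mathcal I_*\succ0$, then $\mathrm{tr}(\hat\Delta^T\hat{\mathcal I}^{-1}\hat\Delta)\Longrightarrow\chi^2_{Kq}(\mathrm{tr}\,a^T\mathcal I_*a)$.*

**Corollary 3.1 (Maximin power).** *Suppose that **A1**–**A3** hold, and fix $r>0$ and $\varrho\in[0,1)$. The maximin power over $\mathfrak A_N(r,\varrho)$ among all level-$\alpha$ tests converges to the level-$\alpha$ maximin power in $\mathcal G(\mathcal I_*)$ over $(1-\varrho)r\le|a|^2\le r$. For $K=1$ the limit is*
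$$\mathbb P\{\chi^2_q((1-\varrho)r\,\mathcal I_*)>\chi^2_{q,1-\alpha}\}.$$
*If $K=1$ and $\mathcal I_*>0$, the chi-square test of Theorem 3.2 attains this limit for all $r$ and $\varrho$.*

### 3.2 Spikes below the phase transition

**Theorem 3.3 (Lower bounds at scale $\sqrt p$).** *Suppose that **A1**–**A2** hold, $\theta_1<\sqrt\gamma$ and $|a_N|^2=o(\sqrt p)$. Then $\beta_N(a_N)-\beta_N(0)\to0$ in each of the following cases:*

*(i) the tests belong to $\mathcal C_2$;*

*(ii) the tests are arbitrary, $P$ has bounded support, and **A3** holds with $M_*=0$.*

The order $\sqrt p$ is sharp, since $|YQ|^2/\hat\sigma^2-pq$ is $O_P(\sqrt p)$ under $H_0$ and has larger order when $|\mu|^2/\sqrt p\to\infty$.

For a single bounded factor with $\theta<\sqrt\gamma$, conditions **A1**–**A3** therefore give a dichotomy. The noncentrality needed along the factor has order $\sqrt p$ if $M_*=0$. It has order one if $M_*>0$, because the Cramér–Rao inequality gives $\mathcal I_*\ge M_*/(1+\theta M_*)$.

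## 4 Efficiency of the regularized tests

When $\theta_K>\sqrt\gamma$, which is the significant spike condition of Li et al. (2024), put
$$\zeta_j^2=\frac{1-\gamma/\theta_j^2}{1+\gamma/\theta_j},\qquad M_G=\mathrm{diag}(\zeta_j^2),\qquad \mathcal I_G=M_G(I+\Theta M_G)^{-1}=\mathrm{diag}\Big(\frac{1-\gamma/\theta_j^2}{1+\theta_j}\Big).$$

**Theorem 4.1 (Range of the improvement).** *Suppose that **A1**–**A3** hold and $\theta_K>\sqrt\gamma$.*

*(i) For tests in $\mathcal C_1$, Theorem 3.1 holds with $\mathcal I_G$ in place of $\mathcal I_*$. For $K=1$ and $\mu=Ha$, the statistic $|\hat H^TYQ|^2/\{\sigma^2(1+\theta\zeta^2)\}$ converges in law to $\chi_q^2(\mathcal I_G|a|^2)$.*

*(ii) We have*
$$\mathcal I_G\preceq\mathcal I(M_G)\preceq\mathcal I_*\preceq\Theta(\Theta+\gamma I)^{-1},$$
*and $\mathcal I_*=\mathcal I_G$ if and only if $P$ is Gaussian.*

*(iii) Given $\Theta$, for all but countably many $\gamma$ the upper bound in (ii) is approached by finitely supported laws with covariance $\Theta$.*

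For $K=1$, the ratio $\mathcal I_*/\mathcal I_G$ is the factor by which the best regularized test needs more noncentrality than the optimal test. Outside the exceptional set in (iii), its supremum over laws satisfying **A3** is
$$\frac{\theta^3(1+\theta)}{(\theta+\gamma)(\theta^2-\gamma)}.$$
Matching four moments does not keep the ratio bounded as $\theta$ varies.

**Proposition 4.1 (A factor with five Gaussian moments).** *Fix $\gamma$. Let $x$ be symmetric, with $x^2=1+2/\eta$ with probability $\eta^2/(2+\eta^2)$ and $x^2=1-\eta$ otherwise. Its first five moments are those of $\mathcal N(0,1)$. Take $K=1$, $f=\sqrt\theta\,x$ and $\eta>0$ sufficiently small. Then **A3** holds for all but countably many $\theta$, and among these values:*

*(i) $\mathcal I_*$ is bounded away from zero on a two-sided neighborhood of $\theta=\sqrt\gamma$;*

*(ii) $\mathcal I_*/\mathcal I_G\to\infty$ both as $\theta\downarrow\sqrt\gamma$ and as $\theta\to\infty$.*

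For this factor and $\theta$ slightly below $\sqrt\gamma$, the adaptive test reaches any prescribed power less than one at bounded noncentrality. By Theorem 3.3(i), every test in $\mathcal C_2$ needs order $\sqrt p$.

If $P$ is known, part of the gain costs only one singular value decomposition.

**Proposition 4.2 (Transformed principal component scores).** *Suppose that **A1**–**A2** hold, $K=1$, $\theta>\sqrt\gamma$, and $P$ is symmetric with bounded support. Let $v$ be the leading right singular vector of $\tilde Y$, and put*
$$z_i=\{N(1+\theta\zeta^2)\}^{1/2}v_i,\qquad s(t)=\zeta\,\mathbb E[Z\mid\zeta f+Z=t].$$
*Along the parameter sequences of Theorem 3.2,*
$$|(s(z_1),\dots,s(z_N))Q|^2/\mathcal I(\zeta^2)\Longrightarrow\chi^2_q(\mathcal I(\zeta^2)|a|^2).$$

For example, take $\gamma=2$ and two equally likely hidden batches, $f=\pm\sqrt{10}$. Then $\mathcal I_G<0.09$. Estimating $f$ from the sign of $z$ gives $\mathcal E(\zeta^2)\le4\theta\,\mathbb P(Z>\zeta\sqrt\theta)$, so $\mathcal I(\zeta^2)>0.75$. This is a more than eightfold gain, and the upper bound in Theorem 4.1(ii) is $5/6$.

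## 5 Discussion

Above the phase transition, the information available to the regularized tests depends on $P$ only through $\Theta$. This agrees with the robustness anticipated by Li et al. (2024). The information in the data, however, is larger for every non-Gaussian $P$. The adaptive test is rotation-invariant, so the loss comes from reducing the residuals to their second moments and not from invariance.

Our proofs use Gaussian idiosyncratic noise, and **A2** excludes the one-sample problem. Algorithm 1 establishes attainability but is not a practical procedure. Recovery below the spectral transition is conjectured to be computationally hard (see Miolane, 2017), so we do not expect a fast version in that regime.

## Supplementary material

### S.1 Tools

We measure the data in units of $\sigma$. Under $\mathbb P_0$, $H$ is Haar and $Y=HF+E$. The matrix $U=H^TY-F$, with columns $u_i$, is then standard Gaussian and independent of $(H,F)$. We write TV for total variation distance.

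**(T1) Gaussian channel identities** (Payaró and Palomar, 2009; Reeves et al., 2018). We have $\psi(M)=\frac12\langle\Theta,M\rangle-I(f;z)$, where $I(\cdot\,;\cdot)$ is mutual information, and $\nabla\psi=\frac12(\Theta-\mathcal E)\succeq0$. The second derivative in direction $D$ is $\frac12\mathbb E\,\mathrm{tr}[\{D\,\mathrm{Cov}(f\mid z)\}^2]$. The law of $f$ given $z$ is equivalent to $P$, so its covariance is positive definite. Hence $\psi$ is nondecreasing and strictly convex. The derivative identities also apply to other signals, conditionally on other data.

**(T2) The variational formula.** For $T\succeq0$, let $\xi_T=\sqrt p\,HT^{1/2}+Z'$ with independent standard Gaussian $Z'$. Let $D_p(n,T)$ be the KL divergence of $(y_1,\dots,y_n,\xi_T)$ from pure noise. Theorem 1 of Reeves (2020), applied to the signal $\mathrm{diag}(\sqrt pH,F^T)$, gives the following limit of $D_p(n,T)/p$ when $n/p\to t>0$:
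$$\Phi(t,T)=\max_{\substack{0\preceq M\preceq I\\0\preceq M'\preceq\Theta}}\ \inf_{L,L'\succeq0}\Big\{\psi_0(T+L)-\tfrac12\langle L,M\rangle+t\psi(L')+\tfrac t2\langle M-L',M'\rangle\Big\}.$$
Here $\psi_0(L)=\frac12\{\mathrm{tr}L-\log\det(I+L)\}$.

That theorem concerns independent bounded rows. As in its Corollary 1, boundedness is removed by truncation, using
$$|\mathrm{KL}(x+Z\|Z)-\mathrm{KL}(x'+Z\|Z)|\le\max(\|x\|_{L^2},\|x'\|_{L^2})\,\|x-x'\|_{L^2}. \tag{S.1}$$
This bound holds because the derivative along $x_s=x+s(x'-x)$ is $\mathbb E\langle\mathbb E[x_s\mid x_s+Z],x'-x\rangle$. It also lets us replace $\sqrt pH$ by a standard Gaussian matrix, which is at $L^2$ distance $O(1)$ by polar decomposition.

By convexity, optimizing the last two terms of $\Phi$ over $(M',L')$ gives $t\psi(M)$, with $M'=2\nabla\psi(M)$. The function $\psi_0(L)-\frac12\langle L,M\rangle$ has minimum $-c(M)$ at $L=(I-M)^{-1}-I$, and the Hessian of $\psi_0$ is at most $1/2$. Therefore
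$$0\le\Phi(t,T)-\max_M\{t\psi(M)-c(M)+\tfrac12\langle T,M\rangle\}\le\tfrac14|T|^2. \tag{S.2}$$
The convergence to $\Phi$ is locally uniform, since $D_p/p$ is monotone in $n$ and uniformly Lipschitz in $T$.

**(T3) Gaussian mixtures.** If $x'$ is an independent copy of $x$, then $\chi^2(x+Z\,\|\,Z)=\mathbb Ee^{\langle x,x'\rangle}-1$. In particular, if $x$ is a Haar rotation of a $d\times q$ matrix of bounded norm, then $\mathrm{TV}(x+Z,Z)\to0$ as $d\to\infty$.

**(T4) Permutation central limit theorem** (Hájek, 1961, with the Cramér–Wold device). Call vectors $w_1,\dots,w_N$ of fixed dimension *regular* if they are exchangeable and
$$N^{-1}\sum_i|w_i|^2\,1\{|w_i|>t_N\}\xrightarrow{P}0\quad\text{whenever }t_N\to\infty.$$
Let $\hat\Sigma$ be their empirical covariance. Let $Q'$ have a fixed number of orthonormal columns, orthogonal to $\mathbf 1$, with largest entry tending to zero. Given the unordered $w_i$, the law of $[w_1,\dots,w_N]Q'$ is within $o_P(1)$, in bounded Lipschitz distance, of the law with independent $\mathcal N(0,\hat\Sigma)$ columns.

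**(T5) Sample eigenvectors.** If $\theta_K>\sqrt\gamma$, then $\hat H^TH\to M_G^{1/2}$ in probability, after a choice of signs. For $j\le K$, the $j$th sample eigenvalue tends to $(1+\theta_j)(1+\gamma/\theta_j)$. For Gaussian factors see Paul (2007) and Theorem 3.1 of Li et al. (2024).

In general, the law of $\mathbf S$ given $F$ depends only on $F(I-QQ^T-WW^T)F^T=N\Theta+o_P(N)$. So $\mathbf S$ can be coupled to its Gaussian version within $o_P(1)$ in operator norm. The limits carry over because the leading eigenvalues are separated. The same argument applies to $YY^T/N$ under $\mathbb P_0$.

### S.2 Concentration of the overlap

We reveal a vanishing amount of information about $H$, a standard device in Bayesian spin models (see Barbier, 2021). In this subsection we assume only **A1** and differentiability of the convex function $\Phi(\cdot,0)$ at $1/\gamma$. Condition **A3** implies this differentiability by the envelope theorem. Let $M$ be any maximizer of $\Psi$. The derivative then equals $\psi(M)$.

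Choose $\delta_N\to0$ so slowly that $p\delta_N\to\infty$ and
$$D_p(n,T)/p=\Phi(1/\gamma,T)+o(\delta_N)$$
uniformly over $n\in J\cup\{N\}$ and $0\preceq T\preceq I$. For $\delta\in[\delta_N,2\delta_N]$, let $\mathcal F_n$ be generated by $y_1,\dots,y_n$ and $\xi_{\delta I}$. Put
$$A_n=\mathbb E[H\mid\mathcal F_n],\qquad R_n=A_n^TA_n,\qquad \omega_n=\mathbb E|\mathrm{Cov}(\mathrm{vec}\,H\mid\mathcal F_n)|^2.$$
By (T1), $\frac{d}{d\delta}\mathbb E|H-A_n|^2=-p\,\omega_n$. Hence
$$\int_0^\infty\omega_n\,d\delta\le K/p. \tag{S.3}$$
We may therefore fix $\delta\in[\delta_N,2\delta_N]$ so that $\omega_N+\omega_{N-2}+|J|^{-1}\sum_{n\in J}\omega_n\to0$.

Write $A_n=V_nR_n^{1/2}$, where $V_n$ is a function of $A_n$ with orthonormal columns. Let $\mathsf p_n$ be the law of $y_{n+1}$ given $\mathcal F_n$, and let $\mathsf L_A$ be the law of $Af+e$.

**Lemma S.1.** *Let $n=n_N\in J\cup\{N\}$ satisfy $\omega_n\to0$.*

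*(i) Let $x$ be an independent $K\times k$ random matrix with a fixed law, and let $Z$ be fresh Gaussian noise. Given $\mathcal F_n$, the laws of $Hx+Z$ and $A_nx+Z$ are at TV distance $o_P(1)$.*

*(ii) $R_n\to M$ in probability, and $\mathbb E|A_N-A_n|^2\to0$.*

*Proof.* (i) Fix $x$, and draw $H,H'$ independently from the posterior. The variable $\langle(H-A_n)x,(H'-A_n)x\rangle$ is bounded by $4|x|^2$ and has second moment at most $|x|^4\omega_n$. Apply (T3), and integrate the TV distance over $x$ by dominated convergence.

(ii) The increments
$$d_n(\delta)=D_p(n+1,\delta I)-D_p(n,\delta I)=\mathbb E\,\mathrm{KL}(\mathsf p_n\|\mathcal N(0,I))$$
are nondecreasing in $n$ by Jensen's inequality. Also $0\le D_p(n,\delta I)-D_p(n,0)\le Kp\delta/2$. Slopes of convergent convex functions converge where the limit is differentiable. Thus, uniformly on $J\cup\{N\}$,
$$d_n(\delta)\to\psi(M),\qquad d_n(0)\to\psi(M). \tag{S.4}$$

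Pass to a subsequence along which $R_n\Longrightarrow R$. By (i), the image of $\mathsf p_n$ under $V_n^T$ is TV-close to the law of $R_n^{1/2}f+Z$. Data processing, lower semicontinuity of KL and Fatou's lemma give $\mathbb E\psi(R)\le\psi(M)$.

Next let $0\preceq T\preceq I$. More information increases $\mathbb ER_n$ in the Loewner order. Hence (T1) and (S.2) give
$$\tfrac\delta2\langle T,\mathbb ER_n\rangle\ge\frac{D_p(n,\delta T)-D_p(n,0)}p\ge\tfrac\delta2\langle T,M\rangle-o(\delta).$$
So $\mathbb ER\succeq M$, and
$$\psi(M)\le\psi(\mathbb ER)\le\mathbb E\psi(R)\le\psi(M).$$
Strict convexity makes $R$ deterministic. By monotonicity, $\psi$ is constant on the segment from $M$ to $R$, which forces $R=M$. Finally, $\mathbb E|A_N-A_n|^2=\mathbb E\,\mathrm{tr}(R_N-R_n)\to0$. ∎

**Proof of Proposition 3.1.** The convex function $\Phi(\cdot,0)$ is differentiable outside a countable set. At a point of differentiability, Lemma S.1 identifies every maximizer with the limit of $R_N$, so the maximizer is unique.

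Now let $M$ be any maximizer, and put
$$D=2\nabla\Psi(M)=\Theta-\mathcal E(M)-\gamma M(I-M)^{-1}.$$
Adding a positive semidefinite matrix to $M$ shows that $D\preceq0$. Rescaling $M$ shows that $\langle D,M\rangle=0$. Hence $DM=0$. For $v\in\ker M$ we have $v^TDv=v^T(\Theta-\mathcal E(M))v\ge0$, so $Dv=0$. Thus $D=0$. ∎

### S.3 Proof of Theorem 3.1

Write $\bar U=\mathbb E[U\mid\mathcal F_N]$, with columns $\bar u_i$. Abbreviate $(A_{N-2},V_{N-2},R_{N-2})$ to $(A',V',R')$, and let $\nu'$ be the law of $A'f$.

**Lemma S.2.** *Under $\mathbb P_0$,*
$$\bar u_i=A'^T\{y_i-b_{\nu'}(y_i)\}+o_P(1),\qquad i=N-1,N. \tag{S.5}$$
*If $U^1,U^2$ are independent posterior draws of $U$, then $\bar U\bar U^T/N$, $\bar UU^T/N$ and $U^1(U^2)^T/N$ all tend to $\mathcal I_*$ in probability. Also $\bar U\mathbf 1/N\to0$ in probability.*

*Proof.* Condition on $\mathcal F_{N-2}$ and shift $(f_{N-1},f_N)$ by a fixed pair $(h_1,h_2)$. The likelihood ratio of $(y_{N-1},y_N)$ for this shift is
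$$\mathbb E\big[\exp\{h_1^Tu_{N-1}+h_2^Tu_N-\tfrac12|h_1|^2-\tfrac12|h_2|^2\}\mid\mathcal F_N\big].$$
In the surrogate model $y_i=A'f_i+e_i$, the corresponding ratio is a product of two terms of the form $\mathbb E[\exp\{h^TA'^Te_i-\frac12|A'h|^2\}\mid y_i]$. By Lemma S.1(i), the two models are TV-close both with and without the shift. Their likelihood ratios therefore differ by $o_P(1)$.

Take first and mixed second difference quotients at zero, with step $\epsilon$. In either model these are within $O(\epsilon)$ of the derivatives in $L^2$, uniformly in $N$. This is because the exponents are Gaussian with bounded variance and conditional expectation is a contraction. Letting $N\to\infty$ and then $\epsilon\to0$ gives (S.5) and
$$\mathrm{Cov}(u_{N-1},u_N\mid\mathcal F_N)=o_P(1).$$

Since $R'\to M_*$, the pair $(\bar u_{N-1},\bar u_N)$ converges in law to two independent copies of $M_*^{1/2}\mathbb E[Z\mid M_*^{1/2}f+Z]$. This vector has mean zero and covariance $\mathcal I_*$. All moments of $\bar u_i$ are bounded by Gaussian moments. Exchangeability and a variance calculation now give the limits of $\bar U\mathbf 1/N$ and $\bar U\bar U^T/N$.

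Exchangeability also gives $\mathbb E|\mathrm{Cov}(\mathrm{vec}\,U\mid\mathcal F_N)|^2=o(N^2)$. Consequently $(U-\bar U)G^T/N\to0$ for any $K\times N$ matrix $G$ that is conditionally independent of $U$ and has $|G|^2=O_P(N)$. The remaining limits follow. ∎

Give the tester $\xi_{\delta I}$ as well as $Y$. The likelihood ratio of $\mu=Ha$, with Haar $H$, is
$$\Lambda_N(a)=\mathbb E[\exp\{\langle a,UQ\rangle-\tfrac12|a|^2\}\mid\mathcal F_N].$$
Replace this expectation by an average over independent posterior draws $U^1,\dots,U^k$. Each $U^jQ$ is unconditionally standard Gaussian, so the mean squared error is at most $e^{|a|^2}/k$.

By Lemma S.2 and (T4),
$$(U^jQ)_{j\le k}\Longrightarrow\big(\mathcal I_*^{1/2}Z_0+(I-\mathcal I_*)^{1/2}Z_j\big)_{j\le k},$$
with independent standard Gaussian $Z_j$. Letting $k\to\infty$ gives, jointly for finitely many $a$,
$$\Lambda_N(a)\Longrightarrow\exp\{\langle a,\mathcal I_*^{1/2}Z_0\rangle-\tfrac12\mathrm{tr}(a^T\mathcal I_*a)\}.$$
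Thus the experiments converge to $\mathcal G(\mathcal I_*)$. The functions $\beta_N$ are uniformly Lipschitz, so convergent subsequences exist. Their limits are power functions in the limit experiment by Theorem 15.1 of van der Vaart (1998). ∎

### S.4 Proofs of Theorem 3.2 and Corollary 3.1

We first remove the nuisance parameters. Since $\hat\sigma=1+O_P(1/p)$, replacing $\hat\sigma G$ by $G$ in Step 1 has vanishing TV cost. The rotation $O$ makes the loadings Haar. By (T3), it also lets us delete $(I-HH^T)\mu$ at vanishing TV cost. We may therefore assume that
$$\tilde Y=H(F+a_NQ^T-FWW^T)+E,\qquad a_N\to a.$$
Denote this law by $\tilde{\mathbb P}$, and rename $\tilde Y$ as $Y$. Both $\tilde{\mathbb P}$ and $\mathbb P_0$ are regarded as laws of $(H,F,Y,\xi_{\delta I})$ and the auxiliary randomness.

**Lemma S.3.** *$\tilde{\mathbb P}$ is contiguous to $\mathbb P_0$. Suppose that under $\mathbb P_0$ the vectors $(s_i,u_i,f_i)$ are regular. Suppose also that the empirical covariance of the $s_i$ and their empirical cross-covariance with the $u_i$ both tend to $\mathcal I$. Then, under $\tilde{\mathbb P}$,*
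$$[s_1,\dots,s_N]Q\Longrightarrow\mathcal Ia+\mathcal I^{1/2}Z_0 .$$

*Proof.* Given $(H,F)$, the two laws differ by a Gaussian shift, so
$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P_0}=\langle a_N,UQ\rangle-\tfrac12|a_N|^2-\langle FW,UW\rangle-\tfrac12|FW|^2.$$
We may take $W=[N^{-1/2}\mathbf 1,W_1]$. Products with $\mathbf 1$ are functions of the unordered sample. Applying (T4) to $[Q,W_1]$ therefore shows that $([s_1,\dots,s_N]Q,UQ)$ is asymptotically Gaussian and independent of $(FW,UW)$. The latter pair converges to two independent Gaussian matrices, the second standard. The limiting likelihood ratio thus has mean one. Le Cam's first and third lemmas finish the proof. ∎

The main step is to show that, under $\mathbb P_0$,
$$\mathbb E|\hat s_N-V_N\bar u_N|^2\to0. \tag{S.6}$$

*The predictive law.* We have $\log|\mathcal P_N|=O(\log^{2K+1}N)$. Truncating $f$ at $\log N$ and rounding its values and masses gives a member of $\mathcal P_N$ at squared 2-Wasserstein distance $O(\log^{-2}N)$ from $P$. The scale grid contains a point with relative error $O(1/N)$. By convexity of KL, the divergence of the law of $Y$ from the mixture in Step 2 is $O(N/\log^2N)$.

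Let $\mathsf p_n^0$ and $\hat{\mathsf p}_n$ be the predictive laws given $y_1,\dots,y_n$ under $\mathbb P_0$ and under that mixture. The chain rule, used as in Yang and Barron (1999), gives
$$|J|^{-1}\sum_{n\in J}\mathbb E\,\mathrm{KL}(\mathsf p^0_n\|\hat{\mathsf p}_n)=O(1/\log N).$$
By (S.4), $\mathbb E\,\mathrm{KL}(\mathsf p_n\|\mathsf p_n^0)=d_n(\delta)-d_n(0)\to0$. By Lemma S.1, $\mathsf p_n$ is TV-close to $\mathsf L_{A_n}$, and hence to $\mathsf L_{A_N}$, for all but a vanishing fraction of $n\in J$.

The matrix $A_N$ does not depend on the order of the columns, and $A_N-A'\to0$. Pinsker's inequality therefore gives $\mathrm{TV}(\hat{\mathsf p}^{(N)},\mathsf L_{A'})=o_P(1)$. Since $\nu'\in\mathcal V$ and $\hat\sigma_N=1+O_P(1/p)$, Step 3 yields
$$\mathrm{TV}\big(\hat\nu_N*\mathcal N(0,I),\ \nu'*\mathcal N(0,I)\big)=o_P(1). \tag{S.7}$$

*The score.* Both $\hat\nu_N$ and $\nu'$ live on a subspace of dimension $2K$ that is independent of $(f_N,e_N)$. Let $\Pi$ be the projection onto it. Then $\Pi y_N$ has bounded fourth moment.

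The laws on $\mathbb R^{2K}$ with fourth moment at most $\kappa$ form a weakly compact set. On this set, Gaussian convolution is injective and continuous into TV, so its inverse is uniformly continuous. The maps $(\nu,y)\mapsto b_\nu(y)$ and $\nu\mapsto\Omega_\nu$ are also continuous, the latter because $\mathbb E|b_\nu(x+e)|^4\le\kappa$. By (S.7), we may thus replace $(\hat\nu_N,\hat\sigma_N)$ by $(\nu',1)$ in $\hat s_N$, with error $o_P(1)$.

The fixed point equation (3.1) now identifies the correct scaling:
$$\Omega_{\nu'}=A'\{\Theta-\mathcal E(R')\}A'^T=\gamma V'M_*^2(I-M_*)^{-1}V'^T+o_P(1).$$
Hence $\{g(N\Omega_{\nu'}/p)\}^{1/2}=V'A'^T+o_P(1)$, with all these matrices supported on the range of $\Pi$. So
$$\hat s_N=V'A'^T\{y_N-b_{\nu'}(y_N)\}+o_P(1).$$
Since $(V'-V_N)R'^{1/2}\to0$, equation (S.5) gives $\hat s_N=V_N\bar u_N+o_P(1)$.

Reweighting $\nu$ by a decreasing function of $|y-x|$ lowers the mean of $|y-x|$. It follows that $|\hat s_N|\le|\Pi y_N|/\hat\sigma_N+\kappa^{1/4}$. This has bounded fourth moment, since $\hat\sigma_N$ is independent of $(f_N,e_N)$ and $\hat\sigma_N^2$ stochastically dominates a normalized chi-square variable. Uniform integrability proves (S.6).

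*Conclusion.* For exchangeable vectors $w_i$, the identity $Q^T\mathbf 1=0$ gives
$$\mathbb E|[w_1,\dots,w_N]Q|^2=q(\mathbb E|w_1|^2-\mathbb Ew_1^Tw_2)\le2q\,\mathbb E|w_1|^2.$$
Thus (S.6) implies $\hat SQ=V_N\bar UQ+o_P(1)$ and $\hat S\hat S^T/N=V_N\mathcal I_*V_N^T+o_P(1)$.

It follows that $(I-\hat V\hat V^T)V_N\mathcal I_*^{1/2}\to0$. Polar decomposition then provides an orthogonal $O_N$ with $O_N\hat V^TV_N\mathcal I_*^{1/2}\to\mathcal I_*^{1/2}$. By (T4), the columns of $\bar UQ$ are tight and asymptotically in the range of $\mathcal I_*$. Therefore
$$O_N\hat\Delta=\bar UQ+o_P(1),\qquad O_N\hat{\mathcal I}O_N^T=\mathcal I_*+o_P(1).$$
These relations persist under $\tilde{\mathbb P}$ by contiguity. Lemmas S.2 and S.3, with $s_i=\bar u_i$, prove Theorem 3.2. ∎

**Proof of Corollary 3.1.** Given $a$ in the stated shell, add to $Ha$ a Haar-rotated component orthogonal to $H$ with squared norm $r-|a|^2$. This gives a prior on $\mathfrak A_N(r,\varrho)$ and changes the average power by $o(1)$, by (T3). Theorem 3.1 gives the upper bound.

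Conversely, choose a continuous, nearly maximin test $\varphi$ in $\mathcal G(\mathcal I_*)$ with size below $\alpha$. By averaging, make it invariant under the orthogonal matrices commuting with $\mathcal I_*$. Let the orthogonal matrix $\hat O$ minimize $|\hat O\hat{\mathcal I}\hat O^T-\mathcal I_*|$. Then $\hat OO_N^T$ approaches that group in probability, so $\varphi(\hat O\hat\Delta)-\varphi(O_N\hat\Delta)\to0$. Theorem 3.2 holds along arbitrary parameter sequences, so size and power converge uniformly. For $K=1$, the chi-square test is maximin in the Gaussian experiment. ∎

### S.5 Proof of Theorem 3.3

We use a restricted second moment argument. For related bounds on detecting the spike itself, see Banks et al. (2018) and El Alaoui and Jordan (2018).

Let $Y''=YQ=v+E''$, where $v=H(a_N+FQ)$. Define $Y'=x+E'$ as follows. In case (ii), it consists of the coordinates of $Y$ orthogonal to $Q$. In case (i), it consists of the $N-m$ residual coordinates, multiplied on the right by an independent Haar matrix, which leaves $\mathbf S$ unchanged.

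The test is a function of $(Y',Y'')$, and the law of $Y'$ does not involve $a_N$. Let $L$ be the density of $(Y',Y'')$ relative to the law in which $Y''$ is independent pure noise. It suffices to prove $L\to1$ in probability under the true law, since this also applies to $a_N=0$.

Fix $\theta'\in(\theta_1,\sqrt\gamma)$. Index two values of the latent variables by $1$ and $2$, and put $R=H_1^TH_2$. Call the pair *good* if
$$|R|\le\epsilon,\qquad |F_jQ|\le\log p,\qquad F_jF_j^T\preceq N\theta'I\quad(j=1,2).$$
In case (i) take $\epsilon=\infty$. In case (ii) take a small fixed $\epsilon>0$.

*The truth and a posterior draw form a good pair with probability tending to one.* Each has the prior law, so only the condition on $R$ in case (ii) needs proof. By (S.1), the shift $a_N$ changes $D_p(N,T)$ by $o(p)$. Since zero is the unique maximizer, (S.2) gives $\Phi(1/\gamma,sI)=o(s)$ as $s\downarrow0$.

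By (T1) and (S.3), we can therefore choose side information for which both $\mathbb E|A_N|^2$ and $\omega_N$, computed in the shifted model, tend to zero. With this information, $\mathbb E|R|^2\le2\mathbb E|A_N|^2+2K^2\omega_N^{1/2}\to0$. Removing the information can only decrease $\mathbb E|R|^2=\mathbb E|\mathbb E[HH^T\mid\text{data}]|^2$.

*A bound for independent prior draws.* There is $\rho<1$ such that, for large $N$,
$$\mathbb E[1_{\rm good}\,e^{\langle x_1,x_2\rangle}\mid H_1,H_2]\le\exp\{\tfrac12\rho p|R|^2+|R|\log^2p\}. \tag{S.8}$$
In case (ii), $\langle x_1,x_2\rangle=\sum_if_{1i}^TRf_{2i}-\langle F_1Q,RF_2Q\rangle$. Bounded support gives $\mathbb Ee^{f_{1i}^TRf_{2i}}\le\exp\{\frac12\theta_1^2|R|^2+O(|R|^3)\}$, which proves (S.8) for small $\epsilon$.

In case (i), $\langle x_1,x_2\rangle=\langle V,D\rangle$, where $V$ is a Haar $(N-m)\times K$ frame independent of $D$, and $|D|\le N\theta'|R|$ for good pairs. A Gaussian matrix $G$ with polar factor $V$ satisfies $\mathbb E[G\mid V]=c_NV$ with $c_N^2\sim N$. Jensen's inequality gives $\mathbb Ee^{\langle V,D\rangle}\le e^{|D|^2/(2c_N^2)}$, which again proves (S.8).

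For good pairs, $|\langle v_1,v_2\rangle|\le|R|(|a_N|+\log p)^2=o(\sqrt p)|R|$. The density of $R$ is $O(p^{K^2/2})\det(I-R^TR)^{(p-2K-1)/2}$. Substituting $\sqrt pR$ and using dominated convergence gives
$$\tau_N:=\mathbb E\big[1_{\rm good}\,e^{\langle x_1,x_2\rangle}(e^{|\langle v_1,v_2\rangle|}-1)\big]\to0.$$

*Conclusion.* We have $L=\int e^{\langle v_2,Y''\rangle-|v_2|^2/2}\,d\Gamma$, where $\Gamma$ is the posterior given $Y'$. Let $L_g$ be the part of this integral over values forming a good pair with the truth. The ratio $L_g/L$ is the posterior probability of that event given all data, so it tends to one in probability.

Let $L'$ be the density of $Y'$ relative to pure noise. Choose $\eta_N\to0$ with $\tau_N/\eta_N\to0$. Then $\mathbb P(L'<\eta_N)\le\eta_N$. Integrating first over $E''$ and then over $E'$ gives
$$\mathbb E[L_g1\{L'\ge\eta_N\}]\le1+\tau_N/\eta_N.$$
Since $\mathbb E[1/L]=1$, the expectation of $L+1/L-2\ge0$ is $o(1)$ on an event of probability tending to one. Hence $L\to1$. ∎

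### S.6 Proofs for Section 4

**Proof of Theorem 4.1.** (i) Choose the signs of $\hat H$ as in (T5). Given $(H,F,\mathbf S)$, the matrix $w=\hat H^TYQ$ is Gaussian with mean $\hat H^TH(a+FQ)$ and unit variances. The matrix $Q^TY^TYQ-w^Tw$ is an independent noncentral Wishart matrix with $p-K$ degrees of freedom and tight noncentrality. By (T3), it may be replaced by a central Wishart matrix at vanishing TV cost.

The square roots of $F(I-QQ^T-WW^T)F^T$ and $FF^T$ differ by $O_P(N^{-1/2})$. At vanishing TV cost, we may therefore generate $\mathbf S$ from $FF^T$, which is a function of the unordered factors. Given these, $FQ$ has asymptotically independent $\mathcal N(0,\Theta)$ columns by (T4).

Gaussian convolution turns weak convergence into TV convergence. Hence $w$ is asymptotically Gaussian in TV, with mean $M_G^{1/2}a$ and column covariance $I+\Theta M_G$. It is asymptotically independent of $(H,\mathbf S)$ and the Wishart matrix, whose laws do not involve $a$. This is the experiment $\mathcal G(\mathcal I_G)$, and both assertions follow.

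(ii) Since $\omega_N\to0$, we have $\hat H^T(H-A_N)\to0$ under $\mathbb P_0$. Thus $R_N\succeq A_N^T\hat H\hat H^TA_N\to M_G$, so $M_*\succeq M_G$. A channel with smaller $M$ can be simulated from one with larger $M$, which gives $\mathcal I_*\succeq\mathcal I(M_G)$.

The Cramér–Rao inequality gives $\mathcal I(M_G)\succeq\mathcal I_G$. Equality requires $M_G^{1/2}f+Z$ to have a linear score, hence to be Gaussian, and then $f$ is Gaussian. Conversely, for Gaussian $P$, inverting (3.1) gives
$$M_*^{-1}-\gamma\Theta^{-1}M_*^{-1}\Theta^{-1}=I+\gamma\Theta^{-1}.$$
Since $\theta_j\theta_k>\gamma$, the only solution is $M_*=M_G$, and $\mathcal I_*=\mathcal I_G$.

Finally, (3.1) implies $(I-M_*)^{-1}\preceq I+\Theta/\gamma$. Therefore $\mathcal I_*\preceq M_*\preceq\Theta(\Theta+\gamma I)^{-1}$.

(iii) Let $P_k$ put mass $1/(2Kk)$ at each of the two points $\pm\sqrt{Kk\theta_j}$ on the $j$th coordinate axis, and the remaining mass at zero. Outside a countable set of $\gamma$, all $P_k$ satisfy **A3**. Their entropies tend to zero, so $\psi(M)\to\frac12\langle\Theta,M\rangle$ uniformly by (T1).

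Hence $M_*$ converges to the maximizer $\Theta(\Theta+\gamma I)^{-1}$ of the strictly concave function $\frac12\langle\Theta,M\rangle-\gamma c(M)$. Equation (3.1) then gives $\mathcal E(M_*)\to0$, so $\mathcal I_*$ has the same limit. ∎

**Proof of Proposition 4.1.** The variable $x^2$ has mean 1 and variance 2, which gives the moment claim. Let $\psi_x$ be the function $\psi$ for the law of $x$. The maximum of $\Psi(M)=\psi_x(\theta M)-\gamma c(M)$ is convex in $\theta$. Where it is differentiable, all maximizers share the value of $M\psi_x'(\theta M)$. This expression is strictly increasing in $M$, so **A3** holds outside a countable set.

Conditioning on $|x|$, whose entropy is $O(\eta^2\log(1/\eta))$, gives
$$I(x;\sqrt s\,x+Z)\le\tfrac12\log\{1+s(1-\eta)\}+O(\eta^2\log(1/\eta)).$$
Consequently,
$$\psi_x(s)\ge\frac{s\eta}2+\frac{s^2(1-\eta)^2}4-\frac{s^3}6-O(\eta^2\log(1/\eta)).$$
At $\theta=\sqrt\gamma$ and $M=s/\theta$, we have $\gamma c(M)=s^2/4+O(s^3)$. Taking $s=\eta^{3/4}$ gives, for small $\eta$,
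$$\Psi(M)\ge\tfrac12\eta^{7/4}-O(\eta^2\log(1/\eta))>0.$$
By continuity and $\Psi(0)=0$, the maximizers stay away from zero for $\theta$ near $\sqrt\gamma$. The bound $\mathcal I_*\ge M_*/(1+\theta M_*)$ proves (i).

The first limit in (ii) follows because $\mathcal I_G\to0$ as $\theta\downarrow\sqrt\gamma$. As $\theta\to\infty$, estimating $f$ by the nearest support point shows that $\mathcal E(\zeta^2)\to0$. Thus $\mathcal I_*\ge\mathcal I(\zeta^2)\to1$, while $\mathcal I_G\sim1/\theta$. ∎

**Proof of Proposition 4.2.** Use the reduction in Section S.4. Under $\mathbb P_0$, put $t=Y^TH$, so that $t_i=f_i+u_i$. The function $s$ is odd and Lipschitz, so we may choose the sign of $v$ to make $v^Tt\ge0$. By (T5) and the singular vector equation,
$$\frac{(v^Tt)^2}{|t|^2}\to\zeta^2(1+\gamma/\theta)=\frac{\zeta^2(1+\theta)}{1+\theta\zeta^2}.$$
Given $(H,F,U)$, the component of $v$ orthogonal to $t$ has uniform direction. We can therefore couple independent standard normal variables $w_i$ so that
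$$N^{-1}\sum_i\big(z_i-\zeta t_i-\sqrt{1-\zeta^2}\,w_i\big)^2\xrightarrow{P}0.$$
Thus the vectors $(s(z_i),u_i,f_i)$ are regular. The noise $\zeta u_i+\sqrt{1-\zeta^2}\,w_i$ is standard normal and has correlation $\zeta$ with $u_i$. So the empirical variance of $s(z_i)$ and its empirical covariance with $u_i$ both tend to $\mathcal I(\zeta^2)$. Apply Lemma S.3. ∎
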